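# Central limit theorems for reversible arrays: random and discontinuous compensators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study triangular arrays whose rows are stationary reversible Markov chains, without any ergodicity or mixing assumption. For square integrable martingale additive functionals with tight compensators, we characterize when every finite dimensional limit is a Brownian motion evaluated at the limiting compensator, with the Brownian motion independent of the limits of all tight increasing or antisymmetric additive functionals. This happens if and only if Lindeberg's condition holds and the martingales are asymptotically invariant under time reversal. The limiting compensator may be discontinuous and need not be a Lévy process. We also prove a decomposition that requires no moments: along a subsequence, every tight additive functional splits into such a martingale and a remainder asymptotically independent of its Brownian motion. Consequently, a continuous local martingale obtained as a limit of symmetric additive functionals of these arrays is always a Brownian motion run by an independent clock.

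## 1. Introduction

Let $M_n$ be square integrable martingales whose compensators $A_n=\langle M_n\rangle$ converge in law to a process $A$. One would like to conclude that $M_n$ converges to $W\circ A$, where $W$ is a Brownian motion independent of $A$. The difficulty is the independence. Classical theorems obtain it from convergence of $A_n$ in probability, together with a measurability or nesting condition.

Rémillard and Vaillancourt (2024, 2025) ask when convergence in law is enough. Their 2025 paper concerns limits $A$ with jumps, and proposes to derive the independence from the Lévy property of $A$. The limit of the compensators cannot settle the question by itself. In Example 3.1, two martingales with vanishing jumps share a filtration and a compensator, whose finite dimensional distributions converge to those of a subordinator. One martingale converges to $W\circ A$ with $W$ independent of $A$, and the other has an integer-valued limit. They differ in their behaviour under time reversal.

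We show that time reversal governs the problem for additive functionals of stationary reversible Markov chains. The chain may depend on $n$ in any manner.

- Theorem 2.1 is a Lindeberg–Feller theorem. For martingales with tight compensators, it gives necessary and sufficient conditions for a limit $W\circ A$ in which $W$ is independent of all tight increasing or antisymmetric functionals, $A$ among them. Theorem 2.2 is its functional form, for divergent compensators.
- Theorem 2.3 describes what happens when the conditions fail. Along a subsequence, every tight additive functional has an asymptotically unique component that satisfies them, and the Brownian motion of this component is independent of the rest.
- Theorem 2.4 assumes only that symmetric additive functionals converge to a continuous process. It represents the limit as a process of zero quadratic variation plus an independently time-changed Brownian motion.

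The results are stated in Section 2. Section 3 compares them with earlier work and gives examples. Appendix A proves the operator inequality responsible for the independence. Appendix B contains approximation lemmas, and Appendix C the proofs of the main results.

## 2. Main results

### 2.1. Reversible arrays

States and transitions range over standard Borel spaces, and all maps are measurable. A transition $\omega$ has an initial state $\omega^-$ and a final state $\omega^+$. An involution $\omega\mapsto\omega^*$ exchanges the two. A *reversible chain* is specified by a probability $Q$ on transitions which is invariant under this involution. Usually $\omega=(x,y)$ and $\omega^*=(y,x)$, but a transition may also carry a random mark.

Let $\pi$ be the law of $\omega^-$, and let $Q_x$ be the conditional law of $\omega$ given $\omega^-=x$. The chain starts from $\xi_0\sim\pi$. Given the past, $\omega_k$ has law $Q_{\xi_{k-1}}$, and $\xi_k=\omega_k^+$. The sequence $(\omega_k)$ is stationary and
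$$
(\omega_1,\dots,\omega_N)\overset{Law}{=}(\omega_N^*,\dots,\omega_1^*). \tag{2.1}
$$

A *reversible array* consists of one such chain for each $n$. The index $n$ is omitted from $Q$, $\xi_k$, $\omega_k$ and, usually, from functions of them. The *additive functional* with real summand $\varphi=\varphi_n$, and its reversal, are
$$
S_n(t)=\sum_{k=1}^{\lfloor nt\rfloor}\varphi(\omega_k),\qquad
S_n^*(t)=\sum_{k=1}^{\lfloor nt\rfloor}\varphi^*(\omega_k),\qquad \varphi^*(\omega):=\varphi(\omega^*).
$$
The functional $S_n$ is called

- *even*, or symmetric, if $\varphi^*=\varphi$;
- a *current*, or antisymmetric, if $\varphi^*=-\varphi$;
- a *clock* if $\varphi\ge0$;
- a *martingale* if $\varphi\in L^2(Q)$ and $Q_x\varphi=0$ for $\pi$-almost every $x$.

The compensator of a martingale is the clock with summand $Q_{\omega^-}(\varphi^2)$.

We call $S_n$ *tight* if $(S_n(t))_{n\ge1}$ is tight for each $t$. It has *tight variation* if $\sum_{k\le n}|\varphi(\omega_k)|$ is tight, that is, if it is a difference of two tight clocks. A sequence of processes is *negligible* if it tends to $0$ in probability, uniformly on compact intervals. For additive functionals it suffices, by stationarity, to check this on $[0,1]$.

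### 2.2. Hypotheses and main results

Let $M_n$ be a martingale with summand $f$ and compensator $A_n$.

**Hypothesis 2.1.**

- (a) $A_n(1)$ is tight.
- (b) For every $\delta>0$, $\sum_{k\le n}Q_{\xi_{k-1}}\big(f^2\,\mathbb I_{\{|f|>\delta\}}\big)\to0$ in probability.
- (c) $M_n-M_n^*$ is negligible.

Denote by $\mathcal G$ the vector space of martingales satisfying Hypothesis 2.1.

Let $H_n$ be a finite vector of tight additive functionals. We say that $M_n$ *satisfies the CLT relative to* $H_n$ if the following holds at every finite set of times: each weak limit point of $(M_n,A_n,H_n)$ has the law of
$$
(W\circ A,\ A,\ H),\qquad W\text{ a standard Brownian motion independent of }(A,H).
$$

**Theorem 2.1.** *Let $M_n$ be a martingale over a reversible array, with $A_n(1)$ tight. The following are equivalent.*

1. *Hypotheses 2.1(b) and 2.1(c) hold.*
2. *$M_n$ satisfies the CLT relative to every finite vector of tight clocks and tight currents.*

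*In particular, under Hypothesis 2.1, $A_n\overset{f.d.d.}{\rightsquigarrow}A$ implies $(M_n,A_n)\overset{f.d.d.}{\rightsquigarrow}(W\circ A,A)$ with $W$ independent of $A$.*

**Remark 2.1.** Property 2 asks for more than independence from $A$, and the necessity statement refers to this stronger property. For instance, take one state and two transitions which reverse each other. The resulting rescaled simple random walk has $A(t)=t$, but it is itself a current.

During a jump of $A$, the martingale runs through a whole Brownian path. The functional statement is therefore made in the time scale of the compensator. Put $\tau_n(s)=\inf\{t\ge0:A_n(t)>s\}$ and $W_n=M_n\circ\tau_n$.

**Theorem 2.2.** *Assume Hypothesis 2.1. Let $H_n$ be a finite vector of clocks and currents with $(A_n,H_n)\overset{f.d.d.}{\rightsquigarrow}(A,H)$. Suppose that $A_n(\infty)=A(\infty)=\infty$ almost surely.*

*Then $W_n$ converges weakly, in the locally uniform topology and jointly with the finite dimensional distributions of $(A_n,H_n)$, to a Brownian motion $W$ independent of $(A,H)$. Moreover, $M_n-W_n\circ A_n$ is negligible.*

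To treat arbitrary functionals we need a class complementary to $\mathcal G$.

**Definition 2.1.** An additive functional $D_n$ is *$\eta$-elementary* if there are an additive functional $B_n$ with tight variation, a tight current $J_n$ and a martingale $N_n$ such that
$$
\liminf_{n\to\infty}P\big(D_n=B_n+J_n+N_n\text{ on }[0,1],\ \langle N_n\rangle_1\le\eta\big)\ge1-\eta. \tag{2.2}
$$
Denote by $\mathcal D$ the class of functionals which are $\eta$-elementary for every $\eta>0$.

The sum or difference of an $\eta$-elementary and an $\eta'$-elementary functional is $2(\eta+\eta')$-elementary. The class $\mathcal D$ is a vector space of tight functionals.

**Theorem 2.3.** *Let $S_n$ be a tight additive functional of a reversible array. Every subsequence has a further subsequence along which*
$$
S_n=G_n+D_n,\qquad G_n\in\mathcal G,\quad D_n\in\mathcal D.
$$
*Write $V_n=\langle G_n\rangle$. Along that subsequence, the following hold.*

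1. *The decomposition is unique up to negligible terms.*
2. *$G_n$ satisfies the CLT relative to every finite vector of members of $\mathcal D$. In particular, every finite dimensional limit point of $S_n$ has the form $W\circ V+D$, with $W$ independent of $(V,D)$.*
3. *If $S_n$ is a martingale with tight compensator $A_n$, then $A_n-V_n-\langle D_n\rangle$ is negligible.*

**Remark 2.2.** With one state and the trivial involution, the summands are i.i.d. and there are no nonzero currents. Theorem 2.3 then corresponds to the Lévy–Itô splitting of the limit into a Brownian part and an independent part made of drift and compensated jumps. In general, the variance $V$ is random and may depend on $D$, but the Brownian motion remains independent of both.

**Theorem 2.4.** *Let $S_n$ be an even additive functional of a reversible array. Suppose that $S_n\overset{f.d.d.}{\rightsquigarrow}S$, where $S$ is continuous.*

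*Then $S$ has a continuous quadratic variation $[S]$, defined in probability along dyadic partitions. It can be realized as*
$$
S=W\circ[S]+D,
$$
*where $D$ is continuous with zero quadratic variation and $W$ is a Brownian motion independent of $([S],D)$. If $S$ is a local martingale, then $D=0$.*

This covers the sums $\sum_{k\le nt}\phi_n(\xi_k)$ whenever $\phi_n(\xi_0)\to0$ in probability, by using the even summand $\{\phi_n(\omega^-)+\phi_n(\omega^+)\}/2$. Every continuous local martingale obtained from such sums is thus of the type studied by Ocone (1993).

## 3. Comparisons and examples

### 3.1. Early work

The classical mixed normal CLT assumes convergence in probability of the conditional variances and nested $\sigma$-fields (Hall and Heyde, 1980, Corollary 3.1). Dvoretzky (1972) showed that some condition of this kind is needed for general arrays. The stable limit theorems of Jacod (1997), and of Brutsche (2026) for limits with jumps, also assume that the characteristics converge in probability.

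Wang (2014) and Rémillard and Vaillancourt (2024) allow convergence in law. They require the limiting variance to be a functional of an auxiliary process asymptotically orthogonal to $M_n$. Theorem 2.1 requires no representation of $A$, at the price of stationarity and reversibility.

Rémillard and Vaillancourt (2025) is the source of our question, but we do not use its main theorem, which needs an additional assumption. The compensated Poisson process, taken as $M_n$ for every $n$, satisfies Hypothesis 2.1 of that paper with $A(t)=t$ and is not Brownian.

For a single ergodic reversible chain, the CLT under finite asymptotic variance is due to Kipnis and Varadhan (1986). De Masi, Ferrari, Goldstein and Wick (1989) treated currents and exploited their orthogonality to even functionals. This is the closest antecedent of the independence proved here. Their limits are jointly Gaussian, so orthogonality suffices. Our clocks and currents can have non-Gaussian limits without moments. Zhao, Woodroofe and Volný (2010) and Peligrad and Utev (2022) allow nonlinear growth of the variance. Brown, Rosenthal and Zhou (2026) characterize the $\sqrt n$-CLT for an irreducible chain. These works also concern a single chain and normal limits.

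The proofs draw on several known ideas:

- Fourier transfer operators (Nagaev, 1957) and perturbation of quadratic forms (Kato, 1966);
- the forward–backward decomposition of Lyons and Zheng (1988);
- Lévy's median argument for maximal inequalities;
- characteristic functions at a geometric time, used as approximate solutions of Poisson's equation as in Brown, Rosenthal and Zhou (2026).

The splitting in Theorem 2.4 is analogous to Fukushima's decomposition (Fukushima, Oshima and Takeda, 2011), with independence as an additional conclusion.

### 3.2. Applications

**Example 3.1 (one compensator, two limits).** Let $m=m_n$ be even, with $m\to\infty$ and $m^2/n\to0$. Consider a walk on $\mathbb Z/m\mathbb Z$. Away from $0$ it is simple and symmetric. From $0$ it moves to each neighbour with probability $m/(2n)$, and otherwise stays put. It is reversible, with weight $n/m$ at $0$ and weight $1$ elsewhere, so $\pi(0)\to1$.

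Let $f(\omega)\in\{0,\pm1/m\}$ be the step divided by $m$. Let $M_n$ and $M_n'$ have summands $f$ and $(-1)^{\omega^-}f$. They have the same compensator $A_n$, and both satisfy Lindeberg's condition.

Excursions from $0$ start at rate $m$ in the time scale $t$, and they occupy a vanishing fraction of the time. By the gambler's ruin formula, their duration $T$ satisfies
$$
m\big(1-Ee^{-\lambda T/m^2}\big)\to\sqrt{2\lambda}\,\tanh\sqrt{\lambda/2}.
$$
Hence $A_n\overset{f.d.d.}{\rightsquigarrow}A$, the pure jump subordinator with this Laplace exponent.

The martingale $M_n'$ is even. By Theorem 2.1, its finite dimensional distributions converge to those of the Lévy process $W\circ A$, with characteristic function $\exp\{-t\theta\tanh(\theta/2)\}$.

The martingale $M_n$ is a current. It is an integer at time $t$ whenever $\xi_0=\xi_{\lfloor nt\rfloor}=0$. Its limits are therefore integer-valued and cannot be of the form $W\circ A$ with $W$ independent of $A$.

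**Example 3.2 (reversibility is needed).** In Example 3.1, adjoin the last step to the state. The new chain is stationary and Markov, but not reversible. The summand of $M_n$ is now a function of $\omega^+$ alone, so $M_n-M_n^*$ telescopes and is at most $2/m$ in absolute value. All three conditions of Hypothesis 2.1 hold, yet the limits are still integer-valued.

**Example 3.3 (time-changed Brownian motion with drift).** Let $g\in L^2(Q)$ be even and satisfy the Lindeberg condition in Hypothesis 2.1(b). Put $\mu(x)=Q_xg$. The functional with summand $g$ equals $M_n+O_n$, where $O_n$ has summand $\mu(\omega^-)$ and $M_n$ is a martingale.

Lindeberg's condition gives $\max_{k\le n}|\mu(\xi_k)|\to0$ in probability, so $M_n$ satisfies (b). It also satisfies (c), because
$$
(M_n-M_n^*)(k/n)=\mu(\xi_k)-\mu(\xi_0).
$$
If $O_n$ has tight variation and $(A_n,O_n)\overset{f.d.d.}{\rightsquigarrow}(A,O)$, then
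$$
M_n+O_n\overset{f.d.d.}{\rightsquigarrow}W\circ A+O,
$$
with $W$ independent of $(A,O)$. When $O$ is proportional to $A$, this is the return model of Ané and Geman (2000). No independence between returns and volatility has been assumed before the limit.

## Appendix A. An operator inequality

Fix a reversible chain. For a bounded complex function $k$ of a transition, define an operator on the complex space $L^2(\pi)$ by
$$
T[k]u(x)=\int k(\omega)u(\omega^+)\,Q_x(d\omega).
$$
It is a contraction if $|k|\le1$, and
$$
E\prod_{l=1}^Nk_l(\omega_l)=\langle T[k_1]\cdots T[k_N]1,1\rangle. \tag{A.1}
$$

**Proposition A.1.** *Let $g$ be real and even, with $|g|\le\epsilon$. Put*
$$
\mu(x)=Q_xg,\qquad f(\omega)=g(\omega)-\mu(\omega^-),\qquad v(x)=Q_x(f^2).
$$
*Let $|w|\le1$ and $w^*=\overline w$. There is an absolute constant $C$ such that, for all $N\ge1$,*
$$
\big\|T[we^{if}]^N-T[we^{-v(\omega^-)/2}]^N\big\|\le C\epsilon .
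$$

*Proof.* Both operators are contractions, so we may assume that $\epsilon$ is below a small absolute constant. Set
$$
c_0=1,\quad c_1=e^{ig},\qquad U_0=e^{v/2},\quad U_1=e^{i\mu},\qquad K_j=T[wc_j],
$$
where $U_j$ acts by multiplication. The operators to be compared are $T_j=U_j^{-1}K_j$, for $j=0,1$.

*Step 1: quadratic forms.* For $u\in L^2(\pi)$, define the even functions
$$
q=\tfrac12\big(|u(\omega^-)|^2+|u(\omega^+)|^2\big),\qquad
r=\operatorname{Re}\big\{w(\omega)u(\omega^+)\overline{u(\omega^-)}\big\}.
$$
Then $|r|\le q$. Since $c_j$ is even, invariance of $Q$ gives $\langle K_ju,u\rangle=Q(c_jr)$ and $Q(c_j|u(\omega^-)|^2)=Q(c_jq)$. Therefore
$$
\langle(U_j\pm K_j)u,u\rangle=Q\big(c_j(q\pm r)\big)+\pi(\kappa_j|u|^2),
\qquad \kappa_j(x):=U_j(x)-Q_xc_j .
$$
We have $|\mu|\le\epsilon$, $v\le\epsilon^2$ and $Q_x|f|^3\le2\epsilon v(x)$. Thus both
$$
\kappa_0=e^{v/2}-1\qquad\text{and}\qquad\kappa_1=e^{i\mu}\big(1-Q_xe^{if}\big)
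$$
equal $\frac v2(1+O(\epsilon))$. Also $|c_1-1|\le\epsilon$. It follows that $U_0\pm K_0$ are nonnegative self-adjoint operators, and
$$
\big|\langle\{(U_1\pm K_1)-(U_0\pm K_0)\}u,u\rangle\big|\le C\epsilon\,\langle(U_0\pm K_0)u,u\rangle. \tag{A.2}
$$

*Step 2: resolvents.* Let $|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|>1$. Put
$$
L_j=\zeta U_j-K_j=\tfrac{\zeta+1}{2}(U_j-K_j)+\tfrac{\zeta-1}{2}(U_j+K_j),
$$
$$
R=|\zeta+1|(U_0-K_0)+|\zeta-1|(U_0+K_0).
$$
Since $U_0\ge1$, we have $R\ge2\min(|\zeta-1|,|\zeta+1|)>0$.

For $t\in[-1,1]$, the assumption on $\zeta$ gives $1-|t|\le\sqrt2\,|\zeta-t|$. Hence
$$
|\zeta+1|(1-t)+|\zeta-1|(1+t)\le2(1-t^2)+2|\zeta-t|\le8|\zeta-t|.
$$
Taking $t=\langle K_0u,u\rangle/\langle U_0u,u\rangle$ yields $\langle Ru,u\rangle\le8|\langle L_0u,u\rangle|$.

Let $\widetilde L_j=R^{-1/2}L_jR^{-1/2}$. The last inequality shows that $\widetilde L_0$ and its adjoint are bounded below by $1/8$. So $\widetilde L_0$ is invertible and $\|\widetilde L_0^{-1}\|\le8$.

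The norm of an operator is at most twice its numerical radius, so (A.2) gives $\|\widetilde L_1-\widetilde L_0\|\le C\epsilon$. For small $\epsilon$, a Neumann series shows that $L_1$ is invertible and
$$
\|L_j^{-1}\|\le C\|R^{-1}\|,\qquad\|L_1^{-1}-L_0^{-1}\|\le C\epsilon\|R^{-1}\|. \tag{A.3}
$$

*Step 3: powers.* Let $\Gamma$ be the square $|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|=1+1/N$. By Step 2 it encloses the spectra of $T_0$ and $T_1$, and
$$
T_j^N=\frac1{2\pi i}\oint_\Gamma\zeta^NL_j^{-1}U_j\,d\zeta .
$$
On $\Gamma$ we have $\|R^{-1}\|\le N$. On each side, parametrized linearly by $s\in[0,1]$,
$$
|\zeta|^2=(1+1/N)^2\{1-2s(1-s)\}.
$$
Thus $\oint_\Gamma|\zeta|^N|d\zeta|\le C/N$. The result follows from (A.3) and $\|U_1-U_0\|\le C\epsilon$. ∎

## Appendix B. Approximation lemmas

We use three standard facts.

**(F1)** Let $N_n$ be a martingale. Let $Y$ be $\sup_{t\le1}N_n(t)^2$, or the sum of the squared increments of $N_n$ over a deterministic partition of $[0,1]$. Then $E[Y;\langle N_n\rangle_1\le a]\le4a$. To see this, stop just before the compensator exceeds $a$, and use Doob's inequality or orthogonality.

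**(F2)** Let $y=y_n\ge0$. If $\sum_{k\le n}Q_{\xi_{k-1}}y\to0$ in probability, then so does $\sum_{k\le n}y(\omega_k)$. The converse holds when $y\le1$. Both follow from Lenglart's inequality (Jacod and Shiryaev, 2003, Lemma I.3.30).

**(F3)** If an additive functional is negligible, so is its reversal. This follows from (2.1).

Let $\mathcal G_0$ consist of the martingales with tight compensator whose summand is $g-Q_{\omega^-}g$, where $g=g_n$ is even and $\|g_n\|_\infty\to0$. As in Example 3.3, $\mathcal G_0\subset\mathcal G$.

Below, $\mathbf e$ is a standard exponential variable independent of the chain. Thus $P(\lfloor n\mathbf e\rfloor\ge k)=p^k$ with $p=e^{-1/n}$. The symbols $P_x$ and $E_x$ refer to the chain started at $x$.

**Lemma B.1.** *Let $S_n$ have summand $\varphi$, and write $s_k=S_n(k/n)$. Put*
$$
u(x)=E_xe^{iS_n(\mathbf e)},\qquad d(\omega)=e^{i\varphi(\omega)}u(\omega^+)-u(\omega^-),\qquad\alpha=\|1-u\|_{L^2(\pi)}.
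$$
*Then $\alpha^2\le E|1-e^{iS_n(\mathbf e)}|^2$, and*
$$
|Q_xd|\le\frac{2|1-u(x)|}{n},\qquad nQ|d|^2\le4\alpha,\qquad
E\max_{0\le k\le n}|e^{is_k}u(\xi_k)-1|^2\le C\alpha .
$$

*Proof.* The bound on $\alpha$ is Jensen's inequality. With $T=T[e^{i\varphi}]$, conditioning on the first step gives $u=1-p+pTu$. Hence
$$
Q_xd=(Tu-u)(x)=(e^{1/n}-1)(u(x)-1),
$$
$$
Q|d|^2=2\operatorname{Re}\langle u-Tu,u\rangle\le4\alpha/n.
$$
The increments of $e^{is_k}u(\xi_k)$ are $e^{is_{k-1}}d(\omega_k)$. In the Doob decomposition of $e^{is_k}u(\xi_k)-1$, the initial value, the maximal drift and the maximal martingale term have $L^2$ norms at most $\alpha$, $2\alpha$ and $4\sqrt\alpha$. Finally, $\alpha\le2$. ∎

**Lemma B.2.** *If $M_n\in\mathcal G$, there is $M_n'\in\mathcal G_0$ with $\langle M_n-M_n'\rangle_1\to0$ in probability. In particular, $M_n-M_n'$ and $\langle M_n\rangle-\langle M_n'\rangle$ are negligible.*

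*Proof.* Apply Lemma B.1 to the negligible current $M_n-M_n^*$, whose summand is $j=f-f^*$. Then $\alpha\to0$. So $nQ|d|^2\to0$, and $\max_{k\le n}|u(\xi_k)-1|\to0$ in probability.

Choose $\epsilon_n\to0$ so slowly that
$$
\epsilon_n^{-2}\sum_{k\le n}Q_{\xi_{k-1}}\big(f^2\,\mathbb I_{\{|f|>\epsilon_n\}}\big)\to0\quad\text{in probability}, \tag{B.1}
$$
and $P(\max_{k\le n}|u(\xi_k)-1|>\epsilon_n)\to0$. Let $\Omega_n$ be the event that $|f(\omega_k)|$, $|f^*(\omega_k)|$ and $|u(\xi_k)-1|$ are all at most $\epsilon_n$ up to step $n$. By (F2) and (2.1), $P(\Omega_n)\to1$.

Let $h=\operatorname{Arg}u$ on $\{|u-1|\le\epsilon_n\}$ and $h=0$ elsewhere. Define
$$
g=\tfrac12\big\{(f+f^*)\,\mathbb I_{\{|f|\vee|f^*|\le\epsilon_n\}}-h(\omega^-)-h(\omega^+)\big\},
$$
$$
\rho=f\,\mathbb I_{\{|f|\le\epsilon_n\}}-g-h(\omega^-).
$$
The function $g$ is even. For large $n$, $|g|\le3\epsilon_n$ and $|\rho|\le6\epsilon_n$.

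On $\Omega_n$, each of the first $n$ transitions satisfies $2\rho=j+h(\omega^+)-h(\omega^-)$, and therefore
$$
|d|=\big||u(\omega^+)|e^{2i\rho}-|u(\omega^-)|\big|\ge|\sin\rho|\ge|\rho|/2.
$$
Thus $\sum_{k\le n}\rho(\omega_k)^2\to0$ in probability. By (F2), so does $\sum_{k\le n}Q_{\xi_{k-1}}(\rho^2)$.

Let $M_n'$ have summand $g-Q_{\omega^-}g$. The summand of $M_n-M_n'$ is $\rho+f\,\mathbb I_{\{|f|>\epsilon_n\}}$ minus its conditional mean. Together with (B.1), this gives $\langle M_n-M_n'\rangle_1\to0$. The remaining assertions, including tightness of $\langle M_n'\rangle$, follow from (F1) and the Cauchy–Schwarz inequality. ∎

**Lemma B.3.** *Let $S_n$ be a tight additive functional and let $\eta>0$. There are a martingale $M_n$ with $\sup_nE\langle M_n\rangle_1<\infty$, a functional $B_n$ with tight variation and a tight current $J_n$ such that*
$$
\inf_nP(S_n=M_n+B_n+J_n\text{ on }[0,1])\ge1-\eta.
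$$

*Proof.* By dominated convergence, $S_n(\mathbf e)$ is tight. Let $h(x)$ be the smallest median of $S_n(\mathbf e)$ under $P_x$. Let $\sigma$ be the first $k\ge0$ with $|s_k+h(\xi_k)|>a$.

Given $\sigma=k$ and $\lfloor n\mathbf e\rfloor\ge k$, the Markov property and lack of memory show that $|S_n(\mathbf e)|>a$ with probability at least $1/2$. Hence
$$
P(\sigma\le n)\le2e\,P(|S_n(\mathbf e)|>a).
$$
So $\max_{0\le k\le n}|s_k+h(\xi_k)|$ is tight, and in particular so is $h(\xi_0)$. After adding the tight current $h(\xi_k)-h(\xi_0)$ to $s_k$, we may assume that $\max_{k\le n}|s_k|$ is tight.

Apply Lemma B.1 to $\theta S_n$, with $\theta>0$ small and independent of $n$. With probability at least $1-\eta$, we have $|\theta s_k|\le1/4$ and $|u(\xi_k)-1|\le1/2$ for all $k\le n$.

Put $y=d/u(\omega^-)$ when $|u(\omega^-)|\ge1/2$, and $y=0$ otherwise. On the event just described, each of the first $n$ transitions satisfies
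$$
\theta\varphi+\operatorname{Arg}u(\omega^+)-\operatorname{Arg}u(\omega^-)=\operatorname{Arg}(1+y).
$$
Indeed, the two sides agree modulo $2\pi$, and the left side lies in $(-\pi,\pi)$. We use the convention $\operatorname{Arg}0=0$.

The terms involving $\operatorname{Arg}u$ sum to a bounded current. Lemma B.1 gives $Q|y|^2\le C/n$ and $|Q_xy|\le C/n$. Also $|\operatorname{Arg}(1+y)-\operatorname{Im}y|\le C|y|^2$ for every complex $y$.

Thus $\operatorname{Arg}(1+y)$ is the sum of the martingale summand $\operatorname{Im}(y-Q_{\omega^-}y)$, whose second moment is $O(1/n)$, and a function whose $L^1(Q)$ norm is $O(1/n)$. Divide by $\theta$. ∎

**Lemma B.4.** *Let $M_n$ be a martingale with $\sup_nE\langle M_n\rangle_1<\infty$. Along a subsequence, there is $G_n\in\mathcal G_0$ such that $M_n-G_n\in\mathcal D$.*

*Proof.* Work in the real space $L^2(Q)$. The summand $f$ satisfies $n\|f\|^2\le K$. For $\delta>0$, the set
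$$
\mathcal C_\delta=\{g-Q_{\omega^-}g:\ g\text{ even},\ |g|\le\delta\}
$$
is convex and weakly compact, and it contains $0$. Let $f_\delta$ be the point of $\mathcal C_\delta$ nearest to $f$, and put $r_\delta=f-f_\delta$. Both have norm at most $\|f\|$, and
$$
\langle r_\delta,c-f_\delta\rangle\le0\qquad(c\in\mathcal C_\delta). \tag{B.2}
$$

Let $b_\delta=(r_\delta+r_\delta^*)/2$. In (B.2), take the element $c$ associated with $g=\delta\operatorname{sign}b_\delta$. Since $Q_xr_\delta=0$ and $g$ is even,
$$
\delta\,Q|b_\delta|=Q(r_\delta g)=\langle r_\delta,c\rangle\le\langle r_\delta,f_\delta\rangle\le K/n.
$$
For fixed $\delta$, the functional with summand $b_\delta$ therefore has tight variation. The functional with summand $r_\delta-b_\delta$ is a current. It is tight because $r_\delta$ generates an $L^2$-bounded martingale.

Pass to a subsequence along which $n\|r_{1/l}\|^2\to a_l$ for every integer $l\ge1$. The $a_l$ increase to some $a\le K$. Choose $\delta_n\to0$ so slowly that $n\|r_{\delta_n}\|^2\to a$. Let $G_n\in\mathcal G_0$ have summand $f_{\delta_n}$.

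For large $n$, $f_{\delta_n}\in\mathcal C_{1/l}$. Then (B.2) gives
$$
n\|f_{1/l}-f_{\delta_n}\|^2\le n\|r_{\delta_n}\|^2-n\|r_{1/l}\|^2\longrightarrow a-a_l.
$$
The summand of $M_n-G_n$ is $r_{1/l}+(f_{1/l}-f_{\delta_n})$. Markov's inequality gives (2.2) as soon as $a-a_l\le\eta^2$. ∎

**Lemma B.5.** *Let $G_n\in\mathcal G$, and let $D_n\in\mathcal D$ be a martingale with tight compensator. Then $\langle G_n,D_n\rangle$ is negligible.*

*Proof.* We first show that a current $J_n$ is negligible whenever its summand satisfies $\sum_{k\le n}j(\omega_k)^2\to0$ in probability.

Replacing $j$ by $j\,\mathbb I_{\{|j|\le1\}}$, we may assume that $|j|\le1$. By (F2), $\sum_{k\le n}Q_{\xi_{k-1}}(j^2)\to0$ in probability. Hence $\max_{k\le n}|Q_{\xi_k}j|\to0$ in probability, and the martingale $\widetilde J_n$ with summand $j-Q_{\omega^-}j$ is negligible. The claim follows from (F3) and the identity
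$$
2J_n(k/n)=\widetilde J_n(k/n)-\widetilde J_n^*(k/n)+Q_{\xi_0}j-Q_{\xi_k}j.
$$

By Lemma B.2 and Cauchy–Schwarz, we may assume that $G_n$ has summand $g-Q_{\omega^-}g$, with $g$ even and $|g|\le\epsilon_n\to0$. Write $g\cdot S_n$ for the functional obtained by multiplying the summand of $S_n$ by $g$. For any martingale $N_n$,
$$
g\cdot N_n-\langle G_n,N_n\rangle\ \text{ is a martingale with compensator at most }\epsilon_n^2\langle N_n\rangle. \tag{B.3}
$$
It is therefore enough to prove that $g\cdot D_n$ is negligible.

Take $B_n,J_n,N_n$ as in (2.2), and let $b$ and $j$ be the summands of $B_n$ and $J_n$. On the event in (2.2), $J_n=D_n-B_n-N_n$, so $\sum_{k\le n}j(\omega_k)^2$ is tight there by (F1).

Now let $\eta=\eta_n\to0$ sufficiently slowly. The event in (2.2) then has probability tending to one, and
$$
\epsilon_n\sum_{k\le n}|b(\omega_k)|,\qquad\epsilon_n^2\sum_{k\le n}j(\omega_k)^2,\qquad\langle N_n\rangle_1
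$$
all tend to $0$ in probability.

The first convergence makes $g\cdot B_n$ negligible. The second makes $g\cdot J_n$ negligible, since it is a current. The third makes $g\cdot N_n$ negligible, by (B.3) and Cauchy–Schwarz. ∎

## Appendix C. Proofs of the main results

### C.1. Proof of sufficiency in Theorem 2.1

Fix $0=t_0<\dots<t_r$ and real numbers $\theta_1,\dots,\theta_r$. Write $\Delta_l$ for an increment between $t_{l-1}$ and $t_l$, and put
$$
\Xi_n=\exp\Big(i\sum_l\theta_l\Delta_lM_n\Big)-\exp\Big(-\frac12\sum_l\theta_l^2\Delta_lA_n\Big).
$$
By (F1), $M_n$ is tight. The CLT relative to $H_n$ is therefore equivalent to
$$
E\big[\Xi_n\,F\big((A_n,H_n)(t_1),\dots,(A_n,H_n)(t_r)\big)\big]\to0 \tag{C.1}
$$
for all these choices and all bounded Lipschitz $F$. By Lemma B.2, we may assume that $M_n\in\mathcal G_0$.

Take finitely many tight even clocks $B_n^a$ and tight currents $J_n^c$, with summands $b^a$ and $j^c$. For $\lambda_{la}\ge0$ and real $\gamma_{lc}$, set
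$$
w_l=\exp\Big(i\sum_c\gamma_{lc}j^c-\sum_a\lambda_{la}b^a\Big).
$$
Then $|w_l|\le1$ and $w_l^*=\overline{w_l}$. Apply Proposition A.1 on the $l$th block of steps, with $\theta_lg_n$ and $w_l$. All the operators involved are contractions, so (A.1) gives
$$
\Big|E\Big[\Xi_n\exp\Big(i\sum_{l,c}\gamma_{lc}\Delta_lJ_n^c-\sum_{l,a}\lambda_{la}\Delta_lB_n^a\Big)\Big]\Big|
\le C\|g_n\|_\infty\sum_l|\theta_l|\to0.
$$

The complex measures $E[\Xi_n;(\Delta_lB_n^a,\Delta_lJ_n^c)_{l,a,c}\in\cdot\,]$ are bounded in total variation and tight. Their Fourier–Laplace transforms tend to $0$, so they converge weakly to $0$.

It remains to include clocks that are not even. A clock with summand $b$ is the sum of the even clock with summand $(b+b^*)/2$ and the current with summand $(b-b^*)/2$. If the clock is tight, both parts are tight by (2.1). This applies to $A_n$ as well, and (C.1) follows. ∎

**Remark C.1.** If (C.1) holds for all vectors of tight clocks and tight currents, it holds for all vectors from $\mathcal D$. Indeed, by (F1) and stationarity, replacing $D_n$ by $B_n+J_n$ from (2.2) changes the expectation by an amount whose upper limit tends to $0$ with $\eta$.

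### C.2. Proof of Theorem 2.3

Assertion 2 follows from Section C.1 and Remark C.1. Assertion 3 follows from Lemma B.5, since $D_n=S_n-G_n$ is then a martingale with tight compensator.

Suppose that $G_n\in\mathcal G$ is $\eta$-elementary, and take $B_n,J_n$ from (2.2). By (C.1) and (F1),
$$
\liminf_nEe^{-\langle G_n\rangle_1/2}\ge\liminf_n\big|Ee^{i(G_n-B_n-J_n)(1)}\big|\ge1-\sqrt\eta-2\eta. \tag{C.2}
$$
A member of $\mathcal G\cap\mathcal D$ therefore has vanishing compensator and is negligible. This proves uniqueness.

For existence, combine Lemmas B.3 and B.4 with a diagonal argument. Along one subsequence we obtain $G_n^l\in\mathcal G_0$, for $l\ge1$, such that $S_n-G_n^l$ is $1/l$-elementary.

For $k\ge l$, the martingale $G_n^k-G_n^l\in\mathcal G_0$ is $4/l$-elementary. By (C.2), there are numbers $\eta_l\to0$ such that
$$
\limsup_nP\big(\langle G_n^k-G_n^l\rangle_1>\eta_l\big)<\eta_l\qquad(k\ge l).
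$$
Let $g_n^k$ be the even function defining $G_n^k$. Choose $k(n)\to\infty$ so slowly that $\|g_n^{k(n)}\|_\infty\to0$ and, for all large $n$,
$$
P\big(\langle G_n^{k(n)}-G_n^l\rangle_1>\eta_l\big)\le\eta_l\qquad(l\le k(n)).
$$

Put $G_n=G_n^{k(n)}$. The last display and the tightness of each $\langle G_n^l\rangle_1$ show that $\langle G_n\rangle_1$ is tight. So $G_n\in\mathcal G_0$. Finally,
$$
S_n-G_n=(S_n-G_n^l)+(G_n^l-G_n)
$$
is $2(1/l+\eta_l)$-elementary for every $l$. It therefore belongs to $\mathcal D$. ∎

### C.3. Proof of necessity in Theorem 2.1

Assume property 2. It suffices to verify Hypotheses 2.1(b) and 2.1(c) along a further subsequence of any given subsequence. By Theorem 2.3, we may write $M_n=G_n+D_n$, with $V_n=\langle G_n\rangle$.

Evaluate all processes at time $1$. The CLT for $G_n$, and Remark C.1 applied to $M_n$, give
$$
Ee^{-V_n/2}=Ee^{i(M_n-D_n)}+o(1)=E\big[e^{-A_n/2}e^{-iD_n}\big]+o(1).
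$$
Thus $Ee^{-V_n/2}\le Ee^{-A_n/2}+o(1)$. By assertion 3 of Theorem 2.3,
$$
E\big[e^{-V_n/2}\big(1-e^{-\langle D_n\rangle/2}\big)\big]\to0.
$$
Since $V_n$ is tight, $\langle D_n\rangle_1\to0$ in probability.

Hence $D_n$ satisfies Lindeberg's condition, and $D_n$ and $D_n^*$ are negligible by (F1) and (F3). So $D_n\in\mathcal G$, and therefore $M_n\in\mathcal G$. ∎

### C.4. Proof of Theorem 2.2

The variables $n\tau_n(s)$ are stopping times, and $\tau_n(s)$ is tight because $A(\infty)=\infty$. Lindeberg's condition therefore holds up to $\tau_n(s)$. It makes the largest conditional variance vanish, so $A_n(\tau_n(s))\to s$ in probability.

These two properties, for every $s$, imply that $W_n$ converges to a Brownian motion (Helland, 1982, Theorem 3.2). For $t\le T$, the difference $W_n(A_n(t))-M_n(t)$ is a single martingale increment, occurring no later than the tight time $\tau_n(A_n(T))$. It is therefore negligible.

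It remains to prove independence. This does not follow directly from Theorem 2.1, because $W\circ A$ does not record the path of $W$ inside the jumps of $A$. We recover that path by enlarging the chain.

Let $Y$ be a bounded continuous function of $(A,H)$ at finitely many times. Pass to a subsequence along which $W_n$ converges jointly with the values of $(A_n,H_n)$ at those times and at all integers.

Take $M_n'$ from Lemma B.2, with summand $g-\mu(\omega^-)$ and conditional variance $v$. Let $\widetilde A_n$ be the even clock with summand $\{v(\omega^-)+v(\omega^+)\}/2$. Its increments tend to $0$ uniformly. Both $\widetilde A_n-A_n$ and $M_n'-W_n\circ\widetilde A_n$ are negligible.

Fix $r\ge2$. Let $\gamma$ be an independent stationary continuous time chain on $\{1,\dots,r\}$, with rate $1$ from each state to each other state. Set $c_k=\gamma(\widetilde A_n(k/n))$. The triples $(\omega_k,c_{k-1},c_k)$ are the transitions of a reversible array, because $\widetilde A_n$ is even and the transition matrices of $\gamma$ are symmetric.

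Fix real $\theta_1,\dots,\theta_{r-1}$ and put $\theta_r=0$. Over the enlarged array, let $M_n^\theta$ be the martingale with increments
$$
\theta_{c_{k-1}}\{g(\omega_k)-\mu(\xi_{k-1})\}.
$$
Its difference from its reversal has increments
$$
(\theta_{c_{k-1}}-\theta_{c_k})g(\omega_k)+\theta_{c_k}\mu(\xi_k)-\theta_{c_{k-1}}\mu(\xi_{k-1}).
$$
The last two terms telescope, and the number of changes of $c_k$ up to step $n$ is tight. Since $\|g\|_\infty\to0$, the martingale $M_n^\theta$ satisfies Hypothesis 2.1.

For an integer $T$, the variables $M_n^\theta(T)$ and $\langle M_n^\theta\rangle_T$ converge to
$$
I=\int_0^{A(T)}\theta_{\gamma(s)}\,dW(s),\qquad\Sigma=\int_0^{A(T)}\theta_{\gamma(s)}^2\,ds.
$$
Here $\gamma$ is independent of $(W,A,H)$, and $I$ is a finite sum of increments of $W$.

The amount of $\widetilde A_n$ accumulated in each state $c$ is a clock of the enlarged array. So is the number of changes from $c$ to $c'\ne c$. At time $T$ these clocks converge, jointly with the preceding variables, to the occupation times and jump counts of $\gamma$ on $[0,A(T)]$. Theorem 2.1 gives
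$$
E\big[YF\,(e^{iI}-e^{-\Sigma/2})\big]=0 \tag{C.3}
$$
for every bounded Borel function $F$ of these occupation times and counts.

The counts determine whether $\gamma$ follows exactly the route $1,2,\dots,r$. On that event, the occupation times determine $A(T)$ and the jump times $s_1<\dots<s_{r-1}$. Given $(W,A,H)$, these jump times have the subprobability density
$$
r^{-1}e^{-(r-1)A(T)}\,\mathbb I_{\{s_{r-1}<A(T)\}}.
$$

In (C.3), take $F$ to be the indicator of that route multiplied by $e^{(r-1)A(T)}\mathbb I_{\{A(T)\le a\}}\chi(s_1,\dots,s_{r-1})$, where $\chi$ is bounded with compact support. Let $a\to\infty$ and then $T\to\infty$. Since $\chi$ is arbitrary, we obtain, with $s_0=0$,
$$
E\Big[Y\exp\Big(i\sum_{l<r}\theta_l\{W(s_l)-W(s_{l-1})\}\Big)\Big]
=E[Y]\exp\Big(-\frac12\sum_{l<r}\theta_l^2(s_l-s_{l-1})\Big)
$$
for almost all $s_1<\dots<s_{r-1}$. By continuity it holds for all of them. Thus $W$ is independent of $(A,H)$, which identifies every limit point. ∎

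### C.5. Proof of Theorem 2.4

Apply Theorem 2.3, and pass to a subsequence along which $(G_n,V_n,D_n)$ converges at all dyadic times. At those times we can realize the limit as $S=W\circ V+D$, with $W$ independent of $(V,D)$.

*Continuity.* Fix an integer $T$. Among the dyadic intervals of length $2^{-l}$ in $[0,T]$, take the first on which $V$ has its largest increment, and call that increment $\sigma_l^2$.

Given $(V,D)$, the increment of $S$ over this interval is Gaussian with variance $\sigma_l^2$. It tends to $0$ because $S$ is continuous. Taking characteristic functions gives $Ee^{-\sigma_l^2/2}\to1$. As $\sigma_l$ is nonincreasing, it tends to $0$ almost surely. Hence $V$, and then $D$, extend continuously to all times.

*Quadratic variation.* By stationarity it suffices to work on $[0,1]$. Since $S_n$ is even, $D_n-D_n^*=G_n^*-G_n$ is negligible. So $\overline D_n=(D_n+D_n^*)/2$ also converges to $D$ at dyadic times.

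Take $B_n,J_n,N_n$ from (2.2), and define $\overline B_n$ and $\overline N_n$ by the same averaging. The current cancels. By (2.1),
$$
\overline D_n=\overline B_n+\overline N_n\quad\text{on }[0,1]
$$
with probability at least $1-2\eta-o(1)$. On that event, the increments over the dyadic partition of level $l$ satisfy
$$
\sum(\Delta\overline D_n)^2\le2\max|\Delta\overline D_n|\sum|\Delta\overline B_n|+\sum(\Delta\overline N_n)^2.
$$
The total variation of $\overline B_n$ is tight. By (F1) and (2.1),
$$
\limsup_nP\Big(\sum(\Delta\overline N_n)^2>\sqrt\eta\Big)\le8\sqrt\eta+2\eta,
$$
uniformly in $l$.

Let $n\to\infty$, then $l\to\infty$, then $\eta\to0$. Since $D$ is continuous, this gives $\sum(\Delta D)^2\to0$ in probability. Conditioning on $V$ shows that $W\circ V$ has quadratic variation $V$. Therefore $[S]=V$.

*The martingale case.* If $S$ is a local martingale, then $\exp(\pm S-V/2)$ are nonnegative local martingales started at $1$. Conditioning on $(V,D)$ gives
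$$
1\ge Ee^{\pm S(t)-V(t)/2}=Ee^{\pm D(t)}.
$$
Thus $E\cosh D(t)\le1$, so $D(t)=0$ almost surely for every $t$. By continuity, $D=0$. ∎
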